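# Pruning Deep Neural Networks at the Metric Entropy Rate via Relaxed Variable Splitting and the Transformed-$\ell_1$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with a sparsity promoting penalty trades accuracy for size. We compare this trade-off with the best that any compression scheme can offer. Consider a smooth network of arbitrary architecture, depth and width, with weights bounded in $\ell_1$ and an arbitrary input distribution with bounded moments. Let $\varepsilon_N$ be the smallest worst-case error with which its functions can be encoded in $N$ bits. We prove that, under the transformed-$\ell_1$ penalty, every low-energy local minimizer of the end-to-end objective has fewer than $N$ nonzero weights and error $O(\varepsilon_N+1/N)$. A perturbed relaxed variable splitting method attains these bounds in polynomially many iterations. Neither the term $1/N$ nor the smoothness assumption can be removed. Under the $\ell_1$ and $\ell_0$ penalties the conclusion fails for all penalty parameters, even on a no-overlap ReLU network with one hidden layer.

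**Keywords:** sparsification, non-convex regularization, metric entropy

## 1 Introduction

Deep neural networks (DNN) are usually trained with far more weights than they need. The surplus is removed by pruning (LeCun et al., 1989 [1]; Han et al., 2015 [2]) or by penalizing the loss. Dinh & Xin (2018) introduced the Relaxed Variable Splitting Method (RVSM), which alternates a gradient step with thresholding [3]. They analyzed it for one convolutional filter under the $\ell_1$, $\ell_0$ and transformed-$\ell_1$ (T$\ell_1$) penalties, and compared the penalties experimentally on deep networks. Their theorem does not bound the number of surviving weights, and they left multi-layer networks and structured pruning open.

The underlying question is how good the accuracy and sparsity trade-off of penalized training really is. The best possible trade-off is unknown for almost every architecture. We show that penalized training can be compared with it anyway.

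**Contribution:** Let $F_w$ be a network with weights $w$, and let $w^*$ be a ground truth with $\|w^*\|_1\le V$. We prove that T$\ell_1$ training produces a weight $u$ with
$$\|u\|_0<N,\qquad \|F_u-F_{w^*}\|_{L^2}\le C(V)\Big(\varepsilon_N+\frac1N\Big).$$
Here $\varepsilon_N$ is the error of the best $N$-bit code for $\{F_w:\|w\|_1\le 2V\}$. The constant does not depend on depth, width or dimension. Thus, if a family of networks can be compressed by any means, even in exponential time, then gradient descent with thresholding can prune it.

Section 2 reviews earlier work, and Section 3 sets up the model and the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 compares the three penalties.

## 2 Related Work

Zhang & Xin computed the T$\ell_1$ thresholding operator [4]. The penalty has been applied to DNN weights by Ma et al. [5] and to channels by Bui et al. [6]. The closest theoretical work is by Pieper & Petrosyan [7]. For one hidden layer and concave penalties, they proved that local solutions have finite support, use no more neurons than there are samples, and obey a fidelity estimate. They also observed that $\ell_1$ leaves clusters of redundant neurons. Chen et al. used second-order conditions to bound the support in penalized least squares [8].

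For linear combinations of fixed features, Siegel & Xu [9] and Li & Siegel [10] bounded the error of the orthogonal greedy algorithm by entropy numbers. Siegel & Xu also determined these numbers for shallow ReLU networks [11]. Our theorem gives an entropy bound for models that are nonlinear in their weights, and it holds for local minimizers of a penalized loss.

For deep networks, sampling gives errors of order at best $N^{-1/2}$ (Barron & Klusowski [12]; E et al. [13]; see also Jacot [14]). Zhang et al. related the limits of pruning to the Hessian spectrum [15].

Several ideas below are borrowed. Moving in flat directions until coordinates freeze is the principle of partial coloring [16], which was used for weight rounding in [17]. Comparing volumes with entropy numbers is classical and is used in [10]. Lindeberg's replacement argument was applied to pruning in [18]. The saddle escape argument is that of Jin et al. [19].

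## 3 Preliminaries

### 3.1 The Multi-layer Network

Let $x$ be a random input. Its law may be Gaussian, the empirical law of a training set, or any other law satisfying (2) below. We write $|\cdot|$ for the Euclidean norm. For functions of $x$, $\|\cdot\|$ is the $L^2$ norm, and for linear and multilinear maps it is the operator norm.

The network has $m$ units $h_j$, placed in layers $1\le\ell(1)\le\dots\le\ell(m)\le L$. Starting from $z_0=z_0(x)\in\mathbb R^D$, it computes
$$z_\ell=A_\ell z_{\ell-1}+\sum_{j:\,\ell(j)=\ell}w_j\,h_j(z_{\ell-1},x),\qquad F_w(x)=z_L. \tag{1}$$
The matrices $A_\ell$ are fixed. We assume that each $h_j$ is $C^3$ in $z$, and that
$$\|A_\ell\|\le1,\quad \|z_0\|_{L^6}\le1,\quad \|h_j(0,\cdot)\|_{L^6}\le1,\quad \|D_z^ih_j\|\le1\quad(i=1,2,3). \tag{2}$$

Taking $A_\ell=0$ gives a plain layer, and $A_\ell=I$ gives a residual layer. A unit may be a single connection $e_i\,\phi(z_k)$ with a smooth activation $\phi$, which gives unstructured pruning. It may also be a whole channel or block, whose scale is absorbed into $w_j$. No smoothness in $x$ is needed, so the first layer may use the ReLU $\sigma$.

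Fix $V\ge1$ and a ground truth $w^*$ with $\|w^*\|_1\le V$, for example a trained dense network. Replacing $h_j$ by $-h_j$ where needed, we assume $w^*\ge0$. The population loss is
$$f_0(w)=\tfrac12\|F_w-F_{w^*}\|^2.$$

### 3.2 The Relaxed Variable Splitting Method

We normalize the T$\ell_1$ penalty to have slope $\lambda$ at the origin:
$$p(t)=\frac{\lambda a t}{a+t},\qquad t\ge0.$$
Since $p$ is bounded, it does not control the size of the weights. We therefore add one scalar term to the loss:
$$f(w)=f_0(w)+\kappa\Big(\sum_j(w_j-w_j^*)\Big)^2 .$$
For $w\in\mathbb R^m$ and $u\in[0,\infty)^m$, the Lagrangian is
$$\mathcal L_\beta(w,u)=f(w)+\sum_jp(u_j)+\frac\beta2|w-u|^2. \tag{3}$$
We have $\mathcal L_\beta(w^*,w^*)\le\lambda V$. Define the low-energy region
$$\Omega=\{(w,u):u\ge0,\ \mathcal L_\beta(w,u)\le2\lambda V\}.$$

Let $\mathcal T(t)=\arg\min_{s\ge0}\{p(s)+\frac\beta2(s-t)^2\}$. To *threshold* means to set $u_j\leftarrow\mathcal T(w_j)$ for every $j$ with $u_j>0$.

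> **Algorithm 1 (perturbed RVSM).**
> **Input:** $\eta,\beta,\lambda,a$, a radius $r$, and integers $K,T$.
> **Initialization:** set $w=u=w^*$ and threshold.
> **For** each of $K$ epochs:
> 1. Add to $w$ a uniform random vector from the ball of radius $r$, and threshold.
> 2. Repeat $T$ times: set $w\leftarrow w-\eta\nabla f(w)-\eta\beta(w-u)$, and threshold.
>
> **Output:** $u$.

This differs from the iteration in [3] in three ways. Each epoch begins with a small perturbation, weights keep their signs, and a pruned weight stays pruned. We also take $\beta$ large, so that $u$ inherits the accuracy of $w$.

### 3.3 Comparison with General Compression Schemes

Let $\varepsilon_N$ be the $N$-th entropy number of the network:
$$\varepsilon_N=\inf\big\{\varepsilon:\ \{F_w:\|w\|_1\le2V\}\text{ is covered by }2^N\text{ balls of radius }\varepsilon\text{ in }L^2\big\}.$$
Every scheme that stores $F_w$ in $N$ bits has worst-case error at least $\varepsilon_N$. This includes quantization and distillation into another architecture. It remains true if the decoder knows the units $h_j$ and the input law, and has unlimited running time.

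## 4 Main Results

Throughout, $N=6n\le m$ for an integer $n\ge1$, and the target accuracy $\delta$ satisfies
$$\min\{\varepsilon_N,N^{-1/2}\}+\frac1N<\delta\le1. \tag{4}$$
Constants $C,C_1,C_2$ depend only on $V$ unless stated otherwise, and are at most $e^{O(V)}$. The following Lemma connects compression with the landscape of the loss.

**Lemma 1 (Flat directions).** *Let $\|w\|_1\le3V/2$, and let $S$ be any set of $2n$ indices. There is a unit vector $v$ supported on $S$, with $\sum_jv_j=0$, such that*
$$v^\top\nabla^2f_0(w)\,v\le C_1\big(n\delta^2+\|F_w-F_{w^*}\|\big).$$

**Theorem 1.** *Assume (2) and (4). There are constants $C,C_2$ and a number $\beta_0$, polynomial in $m$, such that the following holds for*
$$a=V/n,\qquad \lambda=C_2V\delta^2,\qquad \kappa=32\lambda/V,\qquad\beta\ge\beta_0 .$$

*(i) Every local minimizer $(w,u)$ of $\mathcal L_\beta$ that lies in $\Omega$ satisfies*
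$$\|u\|_0<N,\qquad\|F_u-F_{w^*}\|\le C\delta. \tag{5}$$

*(ii) Let $0<\zeta<1/2$ and $\eta=1/(2\beta)$. For suitable $r,K,T$, the output of Algorithm 1 satisfies (5) with probability at least $1-\zeta$. For fixed $V$, the number $KT$ of iterations is polynomial in $m,\beta,1/\delta$ and $\log(1/\zeta)$.*

*(iii) If $L=1$, both statements hold with $\kappa=0$ and without the term $1/N$ in (4).*

The proof has three steps. First, if the Jacobian of $w\mapsto F_w$ had $n$ large singular values on $S$, then small random changes of $w$ would produce more than $2^N$ distinguishable functions. Second, the rest of the Hessian has a triangular structure, inherited from the order of the layers, and this forces most of its singular values to be small. Together these facts give Lemma 1. Finally, T$\ell_1$ is strictly concave on small weights. As long as $2n$ small weights survive, a flat direction of the loss is a direction of negative curvature for $\mathcal L_\beta$.

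Pruning is itself a form of compression, so Theorem 1 compares RVSM with exhaustive search over subnetworks. Fix $V'\ge 2V$ and put
$$E_s=\sup_{\|w\|_1\le2V}\ \inf\big\{\|F_u-F_w\|:\ \|u\|_0\le s,\ \|u\|_1\le V'\big\}.$$

**Corollary 1.** *If $s\ge1$ and $N\ge C(V')\,s\log m$, Theorem 1 applies with $\delta=O(E_s+1/N)$.*

Known entropy estimates give explicit rates. The constants in the next statement may also depend on $d$.

**Corollary 2.** *(a) Let $x$ lie in the unit ball of $\mathbb R^d$, $d\ge3$, and let $z_0=(x,0)$. Suppose that the outputs lie in a fixed $d$-dimensional subspace, the units depend only on $z$, and the derivative bounds in (2) hold up to order $d$. Then Theorem 1 gives error $O(1/N)$, uniformly in $L$, $m$ and $D$.*

*(b) Let $L=1$, and let $h_j=\frac1{2k}\sum_{i=1}^k\sigma(b_j\cdot x_i+b_j')$ be no-overlap filters with $|b_j|=1$ and $|b_j'|\le1$. If each patch $x_i$ is uniform on the unit ball of $\mathbb R^d$, $d\ge2$, then Theorem 1 gives error $O(N^{-1/2-3/(2d)})$.*

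The rate in (a) is the square of the sampling rate. For $k=1$, the exponent in (b) is optimal by [11]. The next theorem shows that the term $1/N$ and the smoothness of the deeper layers are both necessary. Its first example also shows that (a) is optimal.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $N$ there is a two-layer network satisfying (2), with $V=2$ and $\varepsilon_N\le C2^{-N/3}$, such that*
$$\|F_u-F_{w^*}\|\ge c/N\qquad\text{whenever }\|u\|_0\le N .$$
*If the second layer may be a $1$-Lipschitz ReLU block, the same holds with $c/\sqrt N$ in place of $c/N$.*

## 5 Proof of Main Results

Write $s_k$ for the $k$-th largest singular value and $\|\cdot\|_*$ for the nuclear norm. For $w$ and $S$ as in Lemma 1, define
$$\mathsf r=F_w-F_{w^*},\qquad Jv=\sum_{j\in S}v_j\,\partial_jF_w,\qquad R_{ij}=\mathbb E\langle\mathsf r,\partial_i\partial_jF_w\rangle\quad(i,j\in S).$$
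The $S\times S$ block of $\nabla^2f_0(w)$ is $J^*J+R$. We need four more Lemmas.

**Lemma 2 (Derivative bounds).** *If $\|w\|_1\le W$, then for all $\ell$ and all multi-indices with $1\le|\alpha|\le3$,*
$$\|z_\ell\|_{L^6}\le C(W),\qquad\|\partial_w^\alpha z_\ell\|_{L^{6/|\alpha|}}\le C(W).$$

**Lemma 3 (The Jacobian).** $s_n(J)\le C\sqrt n\,\delta$.

**Lemma 4 (The residual term).** $s_n(R)\le C\|\mathsf r\|$.

**Lemma 5 (Flatness implies sparsity).** *In (3), let $f\ge0$ be any $C^2$ function with $f(w^*)=0$, with $\|\nabla^2f\|\le\beta$, and with $\rho$-Lipschitz Hessian. Let $a=V/n$ and $\gamma:=\lambda/a\le\beta/4$. Suppose that for every $(w,u)\in\Omega$ and every set $S$ of $2n$ indices, some unit vector $v$ supported on $S$ satisfies*
$$v^\top\nabla^2f(w)\,v\le\gamma/8. \tag{6}$$
*Then:*

*(a) $f(u)\le4\lambda V$ on $\Omega$.*

*(b) Every local minimizer in $\Omega$ has $\|u\|_0<6n$.*

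*(c) With $\eta=1/(2\beta)$ and suitable $r,K,T$, Algorithm 1 stays in $\Omega$, and it outputs $\|u\|_0<6n$ with probability at least $1-\zeta$. Here $KT$ is polynomial in $m,V,\beta,\rho,1/\gamma$ and $\log(1/\zeta)$.*

We also use Matsaev's weak-type inequality for triangular truncation [20, 21]. It states that if $X^+$ is the strictly upper triangular part of a square matrix $X$, then
$$s_k(X^+)\le C_0\|X\|_*/k\qquad\text{for all }k, \tag{7}$$
where $C_0$ is an absolute constant.

### 5.1 Proof of Lemma 2

Units and their $z$-derivatives are evaluated at $(z_{\ell(j)-1},x)$. Put
$$W_\ell=\sum_{\ell(j)=\ell}|w_j|,\qquad M_\ell=A_\ell+\sum_{\ell(j)=\ell}w_jDh_j .$$
Let $P_{t,s}=M_t\cdots M_{s+1}$ for $t>s$, let $P_{s,s}=I$, and let $P_{t,s}=0$ for $t<s$. Since $\|M_\ell\|\le1+W_\ell$, we have $\|P_{t,s}\|\le e^W$.

By (2), $1+\|z_\ell\|_{L^6}\le(1+W_\ell)(1+\|z_{\ell-1}\|_{L^6})$. Hence the states and the values $h_j$ have $L^6$ norm at most $2e^W$. Differentiating (1) gives
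$$\partial_iz_t=P_{t,\ell(i)}h_i,$$
$$\partial_i\partial_jz_t=P_{t,\ell(j)}Dh_j\,\partial_iz_{\ell(j)-1}+P_{t,\ell(i)}Dh_i\,\partial_jz_{\ell(i)-1}+\sum_kw_kP_{t,\ell(k)}D^2h_k[\partial_iz_{\ell(k)-1},\partial_jz_{\ell(k)-1}]. \tag{8}$$
Hölder's inequality gives the bounds of orders one and two.

A third derivative satisfies the same linear recursion, with matrices $M_\ell$, and has two kinds of source terms. At most three come from differentiating a coefficient $w_j$, and have the form $Dh_j[\partial^2z]+D^2h_j[\partial z,\partial z]$. The others are $w_kD^3h_k[\partial z,\partial z,\partial z]$ and three terms $w_kD^2h_k[\partial^2z,\partial z]$ for each $k$. By Hölder's inequality their $L^2$ norms sum to at most $C(W)$, and propagation multiplies them by at most $e^W$. ∎

For fixed $m$, these derivatives are dominated locally in $w$ by a multiple of $(1+|z_0|+\max_j|h_j(0,x)|)^{|\alpha|}$. This justifies differentiating under expectations.

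### 5.2 Proof of Lemma 3

Lemma 2 gives $n\,s_n(J)^2\le\sum_{j\in S}\|\partial_jF_w\|^2\le Cn$. This settles the case $\delta\ge N^{-1/2}$, so we may assume $\delta>\varepsilon_N$.

Number the indices of $S$ as $1,\dots,2n$. Let $\xi$ be uniform on $[-1,1]^S$, and let $\tau=V/(4n)$. Then $\|w+\tau\xi\|_1\le2V$. Define the linearization error
$$G(\xi)=F_{w+\tau\xi}-F_w-\tau J\xi .$$

*Step 1: $G(\xi)$ is typically of size $1/n$.* For a random element $X$ of $L^2$, write $[X]=(\mathbb E_\xi\|X\|^2)^{1/2}$. Let $\xi^{(j)}$ keep the first $j$ coordinates of $\xi$ and set the others to zero. For an $L^2$-valued $C^2$ map $g$, expand each difference $g(\xi^{(j)})-g(\xi^{(j-1)})$ to first order. The terms $\xi_j\,\partial_jg(\xi^{(j-1)})$ are martingale differences, and are therefore orthogonal. Hence, for every $i$,
$$[g(\xi^{(i)})-g(0)]\le\Big(\sum_j[\partial_jg(\xi^{(j-1)})]^2\Big)^{1/2}+n\max_j\sup\|\partial_j^2g\|. \tag{9}$$

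The map $G$ and its first derivatives vanish at $0$. By Lemma 2, its second and third partial derivatives have norms at most $C\tau^2$ and $C\tau^3$. Applying (9) to $g=\partial_iG$ gives
$$[\partial_iG(\xi^{(i-1)})]\le C(\sqrt n\,\tau^2+n\tau^3)\le Cn^{-3/2}.$$
Applying (9) to $g=G$ now gives $[G(\xi)]\le C/n\le C\delta$.

*Step 2: counting.* The function $F_{w+\tau\xi}$ always lies within $\delta$ of one of $2^{6n}$ fixed centers. By Step 1 and Markov's inequality, with probability at least $1/2$ the vector $\tau J\xi$ lies within $C\delta$ of one of $2^{6n}$ fixed points.

Assume $s_n(J)>0$, and let $\Pi$ project onto the top $n$ right singular vectors of $J$. Each event $\|\tau J\xi-y\|\le C\delta$ confines $\Pi\xi$ to an $n$-dimensional ball of radius
$$\varrho=\frac{C\delta}{\tau\,s_n(J)}.$$
Also $|(I-\Pi)\xi|\le\sqrt{2n}$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. So each such event has probability at most
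$$4^{-n}(2\pi e/n)^n\big(\varrho\sqrt{2n}\big)^n\le(7\varrho/\sqrt n)^n .$$
The union bound gives $\frac12\le2^{6n}(7\varrho/\sqrt n)^n$, so $\varrho\ge\sqrt n/896$. Therefore $s_n(J)\le C\delta/(\tau\sqrt n)\le C\sqrt n\,\delta$. ∎

### 5.3 Proof of Lemma 4

By (8), $R=Y+Y^\top+B$. Here $B$ comes from the sum over $k$, and
$$Y_{ij}=\mathbb E\langle y_j,P_{\ell(j)-1,\ell(i)}h_i\rangle,\qquad y_j=Dh_j^\top P_{L,\ell(j)}^\top\,\mathsf r .$$

*The matrix $B$.* For fixed $x$, the $k$-th summand is $w_kZ^\top QZ$, where $\|Q\|\le C|\mathsf r(x)|$ and $Z$ has columns $\partial_iz_{\ell(k)-1}$, $i\in S$. Its nuclear norm is at most $|w_k|\,\|Q\|\,\|Z\|_F^2$. Take expectations, and use Cauchy–Schwarz and Lemma 2. Summing over $k$ gives $\|B\|_*\le Cn\|\mathsf r\|$, and hence
$$s_k(B)\le Cn\|\mathsf r\|/k .$$

*The matrix $Y$.* We factor the propagators $P_{t,s}$ by a dilation, since the $M_\ell$ need not be invertible. Fix $x$, and let $\Gamma_\ell=M_\ell/(1+W_\ell)$, which is a contraction. On $(\mathbb R^D)^{L+1}$, let $U_\ell$ act on summands $0$ and $\ell$ by Halmos's orthogonal matrix
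$$\begin{pmatrix}\Gamma_\ell&(I-\Gamma_\ell\Gamma_\ell^\top)^{1/2}\\(I-\Gamma_\ell^\top\Gamma_\ell)^{1/2}&-\Gamma_\ell^\top\end{pmatrix},$$
and as the identity on the other summands. Let $\iota$ embed $\mathbb R^D$ as summand $0$. Each $U_\ell$ uses a new auxiliary summand, so $\iota^\top U_t\cdots U_{s+1}\iota=\Gamma_t\cdots\Gamma_{s+1}$.

Put $O_t=U_t\cdots U_1$ and $\omega_t=\prod_{\ell\le t}(1+W_\ell)\in[1,C]$. Then
$$P_{t,s}=(\omega_t/\omega_s)\,\iota^\top O_tO_s^\top\iota\qquad(t\ge s).$$
Define
$$\phi_i=\omega_{\ell(i)}^{-1}O_{\ell(i)}^\top\iota h_i,\qquad\psi_j=\omega_{\ell(j)-1}O_{\ell(j)-1}^\top\iota y_j,\qquad X_{ij}=\mathbb E\langle\phi_i,\psi_j\rangle .$$
Then $Y_{ij}=X_{ij}$ if $\ell(i)<\ell(j)$, and $Y_{ij}=0$ otherwise. Moreover,
$$\|X\|_*\le\Big(\sum_i\|\phi_i\|^2\Big)^{1/2}\Big(\sum_j\|\psi_j\|^2\Big)^{1/2}\le Cn\|\mathsf r\| .$$
Setting the diagonal blocks $\ell(i)=\ell(j)$ of $X$ to zero at most doubles its nuclear norm. The strictly upper triangular part of the resulting matrix is $Y$. By (7), $s_k(Y)\le Cn\|\mathsf r\|/k$.

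Take $k=\lceil n/3\rceil$. Since $3k-2\le n$, Weyl's inequality gives $s_n(R)\le2s_k(Y)+s_k(B)\le C\|\mathsf r\|$. ∎

### 5.4 Proof of Lemma 1

Require $v\in\mathbb R^S$ to be orthogonal to the top $n-1$ right singular vectors of $J$, to those of $R$, and to the vector of ones. These are $2n-1$ conditions in dimension $2n$, so a unit solution exists. It satisfies $v^\top(J^*J+R)v\le s_n(J)^2+s_n(R)$. Now apply Lemmas 3 and 4. ∎

### 5.5 Proof of Lemma 5

A nonnegative function $g$ with $\Lambda$-Lipschitz gradient satisfies $|\nabla g|^2\le2\Lambda g$. Consequently,
$$\sqrt{g(w')}\le\sqrt{g(w)}+\sqrt{\Lambda/2}\,|w'-w|. \tag{10}$$

**(a)** By (10), $f(u)\le2f(w)+\beta|w-u|^2\le2\mathcal L_\beta(w,u)$.

**(b)** For $t>a$ we have $p(t)>\lambda a/2$. So fewer than $4n$ entries of $u$ exceed $a$ on $\Omega$. If $\|u\|_0\ge6n$, there is therefore a set $S$ of $2n$ indices with $0<u_j\le a$. On this interval,
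$$p''(t)=-\frac{2\lambda a^2}{(a+t)^3}\le-\frac\gamma4 .$$
Take $v$ from (6). The line $(w+tv,u+tv)$ is feasible for small $|t|$, and $w-u$ is constant along it. The second derivative of $\mathcal L_\beta$ along this line at $t=0$ is at most $\gamma/8-\gamma/4<0$. Hence $(w,u)$ is not a local minimizer.

**(c)** *The envelope.* We have $p''\ge-2\gamma\ge-\beta/2$, so the problem defining $\mathcal T$ is strictly convex. Thus $\mathcal T(t)=0$ for $t\le\lambda/\beta$. For $t>\lambda/\beta$, $\mathcal T(t)$ is the positive solution of $\mathcal T+p'(\mathcal T)/\beta=t$, and $1\le\mathcal T'\le2$. On this half-line, the minimum value $\bar p(t)$ satisfies
$$\bar p'=\beta(t-\mathcal T),\qquad\bar p''=p''(\mathcal T)\,\mathcal T'\le p''(\mathcal T),\qquad|\bar p'''|=|p'''(\mathcal T)|\,\mathcal T'^3\le48\gamma/a .$$

*Parameters.* Put $\rho'=\rho+48\gamma/a$. For an integer $T$ to be chosen, set
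$$r_0=\frac1{3\eta T\rho'},\qquad K=m+1+\Big\lceil\frac{8\lambda VT}{\beta r_0^2}\Big\rceil,\qquad r=\min\Big\{\frac{r_0}2,\ \frac1{3K}\sqrt{\frac{\lambda V}\beta}\Big\}.$$

*Descent.* Thresholding does not increase $\mathcal L_\beta$. The function $\mathcal L_\beta(\cdot,u)$ has $2\beta$-Lipschitz gradient, so a gradient step $\Delta w$ decreases it by at least $\beta|\Delta w|^2$. By (10), a perturbation raises $\sqrt{\mathcal L_\beta}$ by at most $\sqrt{\lambda V}/(3K)$. Hence $\mathcal L_\beta\le\frac{16}9\lambda V$ throughout, and the iterates stay in $\Omega$. Each perturbation raises $\mathcal L_\beta$ by at most $\lambda V/K$, so all the decreases sum to at most $2\lambda V$.

*One epoch.* Suppose an epoch starts at $(w^0,u^0)$, and that $\mathcal A=\operatorname{supp}u^0$ has at least $6n$ elements. Consider the convex set
$$\mathcal U=\{w:\ |w-w^0|\le r_0,\ w_j>\lambda/\beta\text{ for all }j\in\mathcal A\}.$$
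While the iterates remain in $\mathcal U$, they follow gradient descent on
$$\Phi(w)=f(w)+\sum_{j\in\mathcal A}\bar p(w_j)+\frac\beta2\sum_{j\notin\mathcal A}w_j^2 .$$
The Hessian of $\Phi$ is $\rho'$-Lipschitz on $\mathcal U$. Let $H=\nabla^2\Phi(w^0)$. Then $H\preceq2\beta I$, and the argument for (b) shows that the smallest eigenvalue of $H$ is at most $-\gamma/8$. Let $v$ be a corresponding unit eigenvector. Then $(I-\eta H)v=\mu v$, where $\mu=\|I-\eta H\|\ge1+\eta\gamma/8$.

Take two perturbations whose difference $\Delta_0$ is parallel to $v$. Suppose both trajectories stay in $\mathcal U$ for the whole epoch. Their difference obeys
$$\Delta_{t+1}=(I-\eta H+E_t)\Delta_t,\qquad\|E_t\|\le\eta\rho'r_0=\frac1{3T}.$$
Expanding the product gives
$$|\Delta_T-\mu^T\Delta_0|\le(e^{1/3}-1)\,\mu^T|\Delta_0|\le\tfrac12\mu^T|\Delta_0| .$$
Since $|\Delta_T|\le2r_0$, we obtain $|\Delta_0|\le4r_0\mu^{-T}$.

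The volumes of the unit balls of $\mathbb R^{m-1}$ and $\mathbb R^m$ have ratio at most $\sqrt m$. By Fubini's theorem, the epoch stays in $\mathcal U$ with probability at most
$$4\sqrt m\,(r_0/r)\,(1+\eta\gamma/8)^{-T}. \tag{11}$$
Both $K$ and $r_0/r$ are bounded by polynomials in $T$ and the parameters of the Lemma. We can therefore make (11) at most $\zeta/K$ by taking $T$ to be $\beta/\gamma$ times a logarithmic factor.

*Counting epochs.* With probability at least $1-\zeta$, every epoch that starts with $\|u\|_0\ge6n$ leaves its set $\mathcal U$. Such an epoch either prunes a weight, or its gradient steps travel a distance of at least $r_0/2$. The first case occurs at most $m$ times. In the second case, Cauchy–Schwarz shows that the steps decrease $\mathcal L_\beta$ by at least $\beta r_0^2/(4T)$. This occurs at most $8\lambda VT/(\beta r_0^2)$ times.

The total is less than $K$. So some epoch starts with $\|u\|_0<6n$, and the support never grows afterwards. ∎

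### 5.6 Proof of Theorem 1

Take $\beta_0\ge256m\lambda/V$. On $\Omega$, the $\kappa$ term and the coupling term give
$$\Big|\sum_j(w_j-w^*_j)\Big|\le\frac V4,\qquad\|w-u\|_1\le\sqrt{\frac{4m\lambda V}\beta}\le\frac V8 .$$
Since $u\ge0$, it follows that
$$\|u\|_1\le11V/8,\qquad\|w\|_1\le3V/2. \tag{12}$$

Lemma 5 requires global derivative bounds, which we obtain by a cutoff. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Multiply $f_0$ by
$$\chi\Big(V^{-1}\sum_j\big(w_j^2+V^2/m^2\big)^{1/2}\Big).$$
This factor is $1$ for $\|w\|_1\le2V$ and is $0$ for $\|w\|_1\ge4V$. By Lemma 2, the second and third derivatives of the modified $f$ are bounded by a polynomial in $m$.

The proof of (12) used only $f_0\ge0$, so it applies to the modified loss too. The cutoff therefore changes neither $\Omega$, nor the local minimizers in $\Omega$, nor a trajectory that stays in $\Omega$. Enlarge $\beta_0$ so that it also exceeds the Hessian bound and $4\gamma$, where $\gamma=\lambda/a=C_2n\delta^2$.

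It remains to verify (6). On $\Omega$, using $\delta\ge1/(6n)$,
$$\|\mathsf r\|\le2\sqrt{\lambda V}=2V\sqrt{C_2}\,\delta\le12V\sqrt{C_2}\;n\delta^2 .$$
The vector $v$ of Lemma 1 has $\sum_jv_j=0$, so the $\kappa$ term contributes no curvature along it. Hence
$$v^\top\nabla^2f(w)\,v\le C_1\big(1+12V\sqrt{C_2}\big)n\delta^2 .$$
This is at most $\gamma/8$ once $C_2$ is large enough in terms of $C_1$ and $V$. Lemma 5 now gives the sparsity bounds in (i) and (ii). Together with (12), it also gives $\|F_u-F_{w^*}\|^2\le8\lambda V=8C_2V^2\delta^2$.

For (iii), $F_w$ is affine in $w$. Thus $R=0$, the error $G$ in Section 5.2 vanishes, and $J$ does not depend on $w$. Lemma 3, applied at $w=0$, holds without the term $1/N$. For large $C_2$ it gives (6) at every $w\in\mathbb R^m$. Lemma 5 then applies directly to the quadratic $f_0$. ∎

### 5.7 Proof of Corollaries 1 and 2

By Lemma 2, $\|F_u-F_{u'}\|\le C(V')\|u-u'\|_1$ on the $\ell_1$ ball of radius $V'$. Round the entries of an $s$-sparse vector in this ball toward zero, on a grid of spacing $1/(C(V')m^2)$. This changes its function by at most $1/m\le1/N$, and leaves at most $(C(V')m^3)^s$ possibilities. So $\varepsilon_N\le E_s+1/N$ when $N\ge C(V')s\log m$. This proves Corollary 1.

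For Corollary 2(a), differentiate (1) in $x$. Each derivative propagates through the matrices $M_\ell$. Its source terms in layer $\ell$ are bounded by $W_\ell$ times a polynomial in the lower derivatives. By induction on the order, the $F_w$ form a bounded subset of $C^d$. The Kolmogorov–Tikhomirov theorem [22] states that a bounded subset of $C^s$ on the unit ball of $\mathbb R^d$ has entropy numbers $O(N^{-s/d})$ in the uniform norm. Applying it to each output coordinate gives $\varepsilon_N=O(1/N)$.

For Corollary 2(b), Siegel & Xu [11] proved that the symmetric convex hull of the functions $\sigma(b\cdot x+b')$, with $|b|=1$ and $|b'|\le1$, has entropy numbers $O(N^{-1/2-3/(2d)})$ in $L^2$ of the unit ball. Averaging over patches does not increase $L^2$ distances. Now apply Theorem 1(iii). ∎

### 5.8 Proof of Theorem 2

Use the state space $\mathbb R^q\oplus\mathbb R^3$, with bases $e_1,\dots,e_q$ and $o_1,o_2,o_3$. For a state or a weight vector, a prime denotes its first $q$ coordinates. Let $\theta>0$ be a small absolute constant.

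The first layer has $A_1=0$ and constant units $h_j=\theta(e_j+o_1)$, $j\le q$. In the second layer, $A_2$ projects onto $\mathbb R^3$, and there is one unit $h_{q+1}(z)=\theta(o_2+g(z')o_3)$. Then
$$F_w=\theta\Big(\sum_{j\le q}w_j,\ \ w_{q+1},\ \ w_{q+1}\,g(\theta w')\Big).$$
Take $w^*=(1/q,\dots,1/q,1)$, and either
$$g(z)=\sqrt{1+|z|^2}-1\qquad\text{or}\qquad g(z)=2^{-q}\sum_{b\in\{\pm1\}^q}\sigma(b\cdot z).$$
For the first choice, the derivatives of each order are bounded independently of $q$, so (2) holds. The second choice is $1$-Lipschitz, and Khintchine's inequality gives $|z|/4\le g(z)\le|z|$. In both cases $F_w$ ranges over a bounded subset of $\mathbb R^3$ for $\|w\|_1\le4$, so $\varepsilon_N\le C2^{-N/3}$.

Suppose $\|u\|_0\le N$ and $\|F_u-F_{w^*}\|\le\theta/2$. Then $\sum_{j\le q}u_j\ge1/2$ and $u_{q+1}\ge1/2$. By Cauchy–Schwarz, $|u'|\ge1/(2\sqrt N)$. So the third coordinate of $F_u$ is at least $2c/N$ for the first choice of $g$, and at least $2c/\sqrt N$ for the second. The third coordinate of $F_{w^*}$ tends to zero as $q\to\infty$. Taking $q$ large finishes the proof. ∎

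## 6 Comparison of the Three Penalties

We compare the penalties on an example that can be analyzed exactly. Let the patches $x_1,\dots,x_k$ be independent standard Gaussian vectors in $\mathbb R^2$. For odd $q\ge3$, let $b_1,\dots,b_q$ be equally spaced on the unit circle, and put
$$\varphi_j(x)=\frac1{2k}\sum_{i=1}^k\sigma(b_j\cdot x_i).$$
Consider the no-overlap network with two outputs and $m=2q$ weights,
$$F_w=\Big(\sum_jw_j^{(1)}\varphi_j,\ \sum_jw_j^{(2)}\varphi_j\Big),\qquad w_j^{*(1)}=\frac2q,\quad w_j^{*(2)}=\frac1q .$$
We use the plain loss $f=f_0$. Let $\Sigma$ be the Gram matrix of the $\varphi_j$. Call $u$ *bad* if $\|u\|_0\ge m/2$ or $\|F_u-F_{w^*}\|\ge1/6$.

By Theorem 1(iii), T$\ell_1$ reaches error $O(N^{-1/2})$ with fewer than $N$ weights, uniformly in $m$. The other two penalties do not.

**Theorem 3.** *Let $\lambda,\beta>0$ be arbitrary.*

*(a) Under the $\ell_1$ penalty, $\mathcal L_\beta$ has exactly one local minimizer, and its $u$ is bad.*

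*(b) Under the $\ell_0$ penalty, let $\eta\le1/(\beta+\|\Sigma\|)$, and let the perturbations have total length at most $1/(4q)$. Then every iterate $u$ of Algorithm 1 is bad, whether or not pruned weights may return.*

*Proof.* The Lagrangian is a sum of separate terms for the two blocks. If a block of $u$ vanishes, the error is at least $\mathbb E\varphi_1=1/(2\sqrt{2\pi})>1/6$.

The matrix $\Sigma$ is circulant by rotation invariance. It is also positive definite. Indeed, on the subspace $x_1=\dots=x_k$ the continuous functions $\varphi_j$ have kinks on distinct lines, because $q$ is odd, and so they are linearly independent.

(a) The Lagrangian is strictly convex, coercive, and invariant under cyclic shifts of each block. Its unique minimizer is therefore constant on each block. Each block of $u$ is either zero or fully dense.

(b) Thresholding keeps the entries above $t_0=\sqrt{2\lambda/\beta}$ and sets the others to zero.

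Suppose $t_0\le3/(2q)$. While the whole first block is kept, a gradient step multiplies $w^{(1)}-w^{*(1)}$ by the contraction $I-\eta\Sigma$. By induction, all entries of $w^{(1)}$ stay at least $7/(4q)>t_0$. The first block remains dense.

Suppose $t_0>3/(2q)$. While $u^{(2)}=0$, the gradient step on $w^{(2)}$ is an affine map with linear part $I-\eta(\Sigma+\beta I)$, which is a contraction. Without perturbations, its orbit from $w^{*(2)}$ consists of constant vectors with entries in $[0,1/q]$. By induction, all entries of $w^{(2)}$ stay at most $5/(4q)<t_0$. The second block of $u$ remains zero. ∎

The $\ell_1$ penalty has no curvature on nonzero weights, and the $\ell_0$ penalty exerts no force on the weights it keeps. Neither moves mass between redundant units, as the strict concavity of T$\ell_1$ does.

## 7 Conclusion

For smooth networks of any architecture and depth, T$\ell_1$ training with $N$ surviving weights is as accurate as the best $N$-bit code, up to a constant factor and an unavoidable term $1/N$. This holds for every low-energy local minimizer, and a perturbed RVSM attains it in polynomially many iterations. Of the three penalties considered in [3], only T$\ell_1$ has this property.

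The benchmark is a worst case over an $\ell_1$ ball of weights, so a particular ground truth may admit a better subnetwork. Our constant is exponential in the radius of that ball. It remains open to reduce this dependence, and to find conditions on the data under which the entropy bound extends to ReLU units in all layers.
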